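# How far PageRank follows its graphon: Sharp rates for small degrees and long walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avella-Medina, Parise, Schaub and Segarra showed that the PageRank of a sampled graph approaches that of its graphon in $L^2$ when the graphon is piecewise Lipschitz and bounded away from zero, and the damping factor is fixed. We study how far the last two restrictions can be lifted. Consider undirected graphs on $N$ nodes with independent edges of probability at most $\kappa$ and expected degrees at least $d=N\kappa\eta\ge C\log N$, where $\eta$ is below an absolute constant. For a damping factor $\beta\ge1/2$, put $\varepsilon^2=1/d+\kappa/((1-\beta)d^2)$. If $\varepsilon\le1$, the worst-case expected distance between the PageRank of the graph and that of its expected adjacency matrix has order $\varepsilon$ in $L^1$ and order $\varepsilon+\varepsilon^2/\sqrt\eta$ in $L^2$. If $\varepsilon>1$, both are bounded away from zero. For $\kappa=1$ and fixed $\beta$, the threshold for uniform $L^2$ convergence is therefore $d\asymp N^{1/3}$. The condition $d\ge C\log N$ cannot be replaced by $d\to\infty$: for every diverging $d=o(\sqrt{\log N})$ we construct a block model, with $\beta\to1$ and $\varepsilon\to0$, in which the two PageRank distributions are asymptotically singular.

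## 1 Introduction

Graphon centralities were introduced in [1] to separate the importance of a node from the noise in one observed network. For PageRank, Theorem 2 of [1] bounds the $L^2$ error by a discretization term plus a multiple of $\sqrt{\log N/(N\kappa)}$, where $\kappa$ is the sparsity parameter. Its Assumption 3 requires the graphon to be bounded away from zero, and the constant depends on this bound and on the damping factor. The authors remark that the assumption can be relaxed, and they ask whether their rates are optimal.

The closest other results also depend on the spread of the degrees. Avrachenkov et al. [2] prove convergence in total variation for Chung–Lu graphs and two-block models with a bounded ratio of largest to smallest degree. Chen, Zhang and Rohe [3] obtain entrywise bounds of order $\sqrt{\log N/d}$ for degree-corrected block models under the same restriction. Li, Chien and Milenkovic [4] treat general independent edges, with bounds that deteriorate as the ratio grows. Local weak convergence [5] describes the PageRank of a typical node at fixed damping. We know of no earlier matching upper and lower bounds in which the degree ratio and the damping factor are free.

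### 1.1 Motivation

None of the three worked examples in [1] satisfies its Assumption 3. A natural replacement is a lower bound $\eta$ on the degree function, where $\eta$ may shrink with $N$. This allows small communities, bottlenecks, and hubs that hold a constant share of all PageRank.

The error then has two parts of different sizes. Sampled PageRank fluctuates little, however large the hubs are. However, a sampled network conducts slightly worse than its expectation, and the resulting losses can accumulate at a few hubs. Two samples can then be close to each other in $L^2$ while both are far from the model. For very sparse graphs and long walks, the same effect can displace almost all of the mass.

### 1.2 Contributions and article structure

1) For expected degrees at least $C\log N$, small $\eta$ and $\beta\ge1/2$, we find the worst-case error caused by edge sampling up to absolute constants. The result covers $L^1$ throughout, and $L^2$ whenever $\varepsilon\le1$ (Theorem 1). It gives necessary and sufficient conditions for uniform convergence (Corollary 1).

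2) We construct models with diverging degrees of order $o(\sqrt{\log N})$, and $\beta\to1$, in which $\varepsilon\to0$ but the $L^1$ error tends to its largest possible value (Theorem 2).

3) As a complement, we give a smooth graphon whose PageRank is not in $L^2$. At fixed damping, $L^1$ convergence holds for every graphon with almost everywhere positive degrees, provided $N\kappa\to\infty$ (Proposition 4).

Several tools come from elsewhere. Lemma 2 starts from the sparsification argument of Spielman and Srivastava [6]. Combining single-edge sensitivity with energy estimates follows quantitative homogenization [7]. The hub deficit is an instance of inversion bias [8], and Theorem 2 is reminiscent of the dimension drop of harmonic measure on random trees [9].

Section 2 fixes the model and Section 3 collects resolvent estimates. Section 4 contains the examples giving lower bounds, and Section 5 proves the main theorems. Section 6 discusses what remains open.

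*Notation:* For $x\in\mathbb R^N$, $|x|_p$ is the usual norm and $\|x\|_p=N^{-1/p}|x|_p$ is the $L^p$ norm of the associated step function. We write $\mathbf e_i$ for basis vectors and $e=\{i,j\}$ for pairs of distinct nodes. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\preceq$ is the semidefinite order. Throughout, $\beta\in[1/2,1)$ and $\gamma=1-\beta$.

## 2 Preliminaries

### 2.1 Graphs and PageRank

A weighted graph is a symmetric nonnegative matrix $X$ with zero diagonal. Let $L$ be its Laplacian. Let $D$ be its diagonal matrix of degrees, with any zero degree replaced by $1$. Define
$$H=D-\beta X,\qquad K=H^{-1},\qquad g=\gamma K\mathbf 1,\qquad c=Dg=\gamma(I-\beta XD^{-1})^{-1}\mathbf 1 .$$
Thus $c$ is PageRank, normalized as in [1]. It is computed separately on each connected component, and it has mean one on every component that contains an edge. We write $c(S)=\sum_{i\in S}c_i$.

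### 2.2 Graphons and sampled graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, with degree function $d_W(y)=\int W(x,y)\,dx$. If $d_W>0$ almost everywhere, the operator $\mathbb M$ with kernel $W(x,y)/d_W(y)$ has norm one on $L^1$. The graphon PageRank is
$$c_W=\gamma\sum_{t\ge0}\beta^t\mathbb M^t1 .$$

Given latent variables $u_1\le\dots\le u_N$, put $P_{ij}=\kappa W(u_i,u_j)$ for $i\ne j$ and $P_{ii}=0$. The sampled graph $A$ has independent edges, with $\mathbb EA=P$. From now on, plain symbols such as $d_i,H,g,c$ refer to $P$ unless stated otherwise, and symbols with a hat refer to $A$.

**Definition 1 (Worst-case error).** Let $\kappa,\eta\in(0,1]$ and $d=N\kappa\eta$. Let $\mathcal P$ be the set of weighted graphs on $N$ nodes with entries at most $\kappa$ and degrees at least $d$. Put
$$R_p=\sup_{P\in\mathcal P}\mathbb E\|\hat c-c\|_p,\qquad \varepsilon^2=\frac1d+\frac{\kappa}{\gamma d^2}.$$

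The quantity $R_p$ measures the error due to the edges, given the latent variables. Every $P\in\mathcal P$ arises from a step graphon $W$ with $d_W\ge\eta$, using $u_i=i/N$ and cells $((i-1)/N,i/N]$. For this graphon, $c_W$ is exactly the step function of $c$. Lower bounds on $R_p$ are therefore also lower bounds on the distance to graphon PageRank.

## 3 The PageRank resolvent and its properties

For $e=\{i,j\}$, let $B_e$ be the symmetric matrix of the quadratic form
$$q_e(x)=x_i^2+x_j^2-2\beta x_ix_j=\beta(x_i-x_j)^2+\gamma(x_i^2+x_j^2).$$
Its entries have modulus at most $1$ and its eigenvalues lie in $[0,2]$. Hence
$$|B_ex|_1\le2(|x_i|+|x_j|),\qquad |B_ex|_1^2\le4q_e(x).\tag{1}$$
If $X$ has no isolated node, then $H=\gamma D+\beta L=\sum_eX_eB_e$.

**Lemma 1.** *Every weighted graph $X$ has the following properties.*

1) *$H\succeq\gamma D$, $\ 0\le K_{ij}\le K_{jj}$, and $\sum_jK_{ij}D_{jj}\le1/\gamma$.*

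2) *$g_i\le\max_j1/D_{jj}$. If no node is isolated, then also $g_i\ge\min_j1/D_{jj}$.*

3) *With $\ell=K_{ii}+K_{jj}$, we have $B_e\preceq\ell H$ and $B_eKB_e\preceq\ell B_e$.*

4) *If the entries are at most $\kappa$ and the degrees $d_i$ are at least $d$, then*
$$0\le K_{ij}-\frac{1_{i=j}}{d_i}\le\frac{\kappa}{\gamma d\,d_i}.$$

*Proof.* We have $H\succeq\gamma D+\beta L$ and $K=\sum_t\beta^t(D^{-1}X)^tD^{-1}$. Thus $\gamma KD$ is substochastic, and it is stochastic if no node is isolated. This gives the sum bound in 1). It also gives 2), since $g=\gamma KD\cdot D^{-1}\mathbf 1$ (compare [10]). The identity
$$D_{ii}K_{ij}=1_{i=j}+\beta\sum_lX_{il}K_{lj}$$
shows that column $j$ of $K$ is largest on the diagonal. It also gives 4), because $\sum_lK_{lj}=g_j/\gamma\le1/(\gamma d)$. For 3), the semidefinite matrices $K^{1/2}B_eK^{1/2}$ and $B_e^{1/2}KB_e^{1/2}$ both have trace $\ell-2\beta K_{ij}\le\ell$. ∎

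We use the following matrix Chernoff bound [11]. Suppose independent positive semidefinite $n\times n$ matrices have norms at most $r$ and expectations summing to $I$. Then their sum is $\succeq(1-\delta)I$ with probability at least $1-n\exp(-\delta^2/(2r))$.

Applying this directly to $\hat H$ would lose a logarithm when $\varepsilon$ is close to one. We apply it at a larger teleportation rate instead.

**Lemma 2.** *Let $P$ have entries at most $\kappa\le1$ and degrees at least $d\ge16$, and let $0<\delta\le1/4$. Put $\lambda=\kappa/(\gamma d)$ and $\Lambda=\max(1,\lambda)$. Let a subscript $0$ indicate that $\gamma$ is replaced by $\gamma_0=\Lambda\gamma$.*

*There is an event $\mathcal G$, of probability at least $1-3N\exp(-\delta^2d/8)$, on which $\hat K\preceq\Lambda K_0/(1-\delta)$. On $\mathcal G$, the graph $A$ and every graph differing from it in one edge satisfy, for all $i$,*
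$$d_i/2\le\hat d_i\le2d_i,\qquad 1/N\le\hat g_i\le2/d,\tag{2}$$
$$\hat K_{ii}\le4\Lambda/d_i,\tag{3}$$
$$\hat K_{ii}\le4/d+8\Lambda\hat g_i.\tag{4}$$

*Proof.* Lemma 1 gives $(K_0)_{ii}\le2/d_i$ and $B_{e,0}\preceq(4/d)H_0$. Let $\mathcal G$ be the event that $\sum_eA_eB_{e,0}\succeq(1-\delta)H_0$ and that every degree is within a factor $1\pm\delta$ of its mean. The matrix and scalar Chernoff bounds give the stated probability.

After changing at most one edge, we still have $d_i/2\le\hat d_i\le2d_i$ and $\hat H_0\succeq H_0/2$. This gives (2) and $(\hat K_0)_{ii}\le4/d_i$. Since $\hat H\succeq\hat H_0/\Lambda$, we obtain (3) and the semidefinite bound on $\hat K$.

Put $\beta_0=1-\gamma_0$. From $(\beta/\beta_0)\hat H_0-\hat H=(\beta/\beta_0-1)\hat D$ we get
$$\hat K=(\beta_0/\beta)\hat K_0+(1-\beta_0/\beta)\hat K\hat D\hat K_0 .$$
Here $1-\beta_0/\beta\le\gamma_0$. Also $\hat d_k(\hat K_0)_{ki}\le\hat d_k(\hat K_0)_{kk}\le8$ and $\sum_k\hat K_{ik}=\hat g_i/\gamma$. Taking the $(i,i)$ entry proves (4). ∎

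**Remark 1.** We use Lemma 2 with a fixed $\delta$, with $d\ge C_0\log N$ and with $\varepsilon\le1$. Then $\Lambda/d\le\varepsilon^2$ and $\gamma\ge N^{-2}$. All random quantities in those arguments are bounded, on every graph, by a fixed power of $N$. For large $C_0$, a relation valid on $\mathcal G$ therefore holds in expectation up to an additive error $N^{-50}$. These errors are absorbed by our bounds, and we omit them.

## 4 Computing the error on block models

In this section $d\ge C_0\log N$ and $\eta\le\eta_0$, where $C_0$ is a large and $\eta_0$ a small absolute constant. We study three examples, one for each source of error.

### 4.1 Example of a constant graphon

**Proposition 1.** $R_1\gtrsim d^{-1/2}$.

*Proof.* Take $P_{ij}=d/(N-1)$ for $i\ne j$, so that $c=\mathbf 1$. With $M=A\hat D^{-1}$ we have $(I-\beta M)(\hat c-\mathbf 1)=\beta(M\mathbf 1-\mathbf 1)$. Hence $\|\hat c-\mathbf 1\|_1\ge\frac13\|M\mathbf 1-\mathbf 1\|_1$.

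Now $(M\mathbf 1)_i=\sum_jA_{ij}w_j$, where $w_j=(1+\sum_{l\ne i}A_{jl})^{-1}$. The $w_j$ are independent of row $i$ and have a common mean $w\ge1/(1+d)$. By Jensen's inequality,
$$\mathbb E|(M\mathbf 1)_i-1|\ge w\,\mathbb E\Big|\sum_jA_{ij}-1/w\Big|\gtrsim d^{-1/2}.$$
The last step holds because the binomial variable $\sum_jA_{ij}$ has atoms of size $O(d^{-1/2})$. ∎

### 4.2 Example with bottlenecks

**Proposition 2.** *If $\gamma\le\kappa/d$, then $R_1\gtrsim\min(1,\varepsilon)$.*

*Proof.* Let $m=\lceil2\eta N\rceil+1$ and $a=\kappa(m-1)/2\ge d$. Take two blocks of $m$ nodes, with internal edge probabilities $\kappa/2$ and $\kappa$. Join them with probability $t\gamma a/m$, where $t\in[1,2]$. Solving $Hg=\gamma\mathbf 1$ shows that PageRank equals $1-x(t)$ on the first block and $1+x(t)$ on the second, where
$$\frac1{x(t)}=3+2t\gamma+\frac{(1+t\gamma)(2+t\gamma)}{\beta t}.$$
Since $\gamma\le1/10$, the right side is at most $6$ and has derivative at most $-1/4$. Thus $x'\ge1/144$.

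Put $s=\frac12\min(1,(\gamma am)^{-1/2})\asymp\min(1,\varepsilon)$. The laws of this graph at $t=1+s$ and $t=1$ have Kullback–Leibler divergence at most $2s^2\gamma am\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors in $|\cdot|_1$ therefore sum to at least half the distance between the two model PageRank vectors. That distance is $\gtrsim ms$.

Choose the value of $t$ with the larger error and take $\lfloor N/(4m)\rfloor$ disjoint copies. Join the remaining nodes to one another with probability $\kappa$. Errors add over the copies, which proves the claim. ∎

### 4.3 Example with hubs

The third error is a bias. We obtain it from an exact identity for the PageRank held by the hubs.

**Proposition 3.** *If $\varepsilon\le1$, there are $P\in\mathcal P$ and a set $\mathcal H$ of $O(\eta N)$ nodes such that*
$$c(\mathcal H)-\mathbb E\hat c(\mathcal H)\gtrsim N\varepsilon^2 .$$
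*In particular, $R_2\gtrsim\varepsilon^2/\sqrt\eta$.*

*Proof.* **The model.** Let $\delta$ be a small absolute constant, to be fixed at the end. Until then, hidden constants do not depend on $\delta$. Put
$$p=\delta\kappa,\quad m=\lceil\eta N/\delta^2\rceil,\quad a=pm,\quad k=\lfloor N/(4m)\rfloor,\quad n=km .$$
For small $\eta_0$ we have $k,m\ge1/\delta$, $\ N/8\le n\le N/4$ and $d/\delta\le a\le2d/\delta$.

Take a set $\mathcal H$ of $m$ hubs, a set $\mathcal F$ of $n$ followers, and a set $\mathcal C$ consisting of $k$ communities of size $m$. The nonzero edge probabilities are:

- $p$ between $\mathcal H$ and $\mathcal F$;
- $a/(m-1)$ inside each community;
- $\gamma a/n$ between $\mathcal C$ and $\mathcal F$;
- $p$ between any two of the remaining nodes.

Hubs have degree $ka$, and nodes of $\mathcal C\cup\mathcal F$ have degree $(1+\gamma)a$. All entries are at most $2p$ and all degrees are at least $a$, so $P\in\mathcal P$. We apply Lemmas 1 and 2 with $(2p,a)$ in place of $(\kappa,d)$. Then $\lambda=2/(\gamma m)$ and
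$$\delta^3\varepsilon^2/2\le(1+\lambda)/a\le\delta,\qquad K_{ii}\le\delta .\tag{5}$$

Let $x,y,z$ be the values of $ag$ on $\mathcal C,\mathcal F,\mathcal H$. The system $Hg=\gamma\mathbf 1$ reduces to
$$z=\beta y+\gamma/k,\qquad 2x-\beta y=1,\qquad(2+\beta)y-\beta x=1+\beta/k .$$
Consequently,
$$x-y=\frac{\beta\,(1-(2-\beta)/k)}{4+2\beta-\beta^2}\ge\frac1{20}.\tag{6}$$

**An identity.** Put $v_i=1/d_i$ and define the centered vectors
$$\xi=D^{-1}(A-P)\mathbf 1,\qquad\zeta=-\sum_e(A_e-P_e)B_eg,\qquad\theta=\zeta+\gamma\xi/2 .$$
On $\mathcal G$ we have $\zeta=(H-\hat H)g$. It follows that $\hat g-g=\hat K\zeta$ and $\gamma\mathbf 1=\hat Hg+\zeta$. Since $v^T\hat c=(\mathbf 1+\xi)^T\hat g$ and $v^Tc=\mathbf 1^Tg$,
$$\gamma v^T(\hat c-c)=g^T(\zeta+\gamma\xi)+(\zeta+\gamma\xi)^T\hat K\zeta .$$
The first term has mean zero. Therefore
$$\gamma\,\mathbb Ev^T(\hat c-c)=\mathbb E\theta^T\hat K\theta-\frac{\gamma^2}4\mathbb E\xi^T\hat K\xi .\tag{7}$$
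We compare both terms with
$$\Xi=\frac{\gamma^2}4\sum_id_i^{-2},\qquad U=\frac{\gamma N}{a^2}.$$
Note that $\Xi\le\gamma U$, and hence $\lambda\Xi\le2\delta U$.

**The negative term.** By Lemma 1(4) and symmetry, $w^TK_0w\le(1+2\lambda/\Lambda)\,w^TD^{-1}w$ for every $w$ supported on two nodes. The vector $\xi$ is a sum of independent centered vectors of this kind. Lemma 2 and $\Lambda\le1+\lambda$ now give
$$\frac{\gamma^2}4\mathbb E\xi^T\hat K\xi\le\frac{\Lambda+2\lambda}{1-\delta}\,\Xi\le\Xi+O(\delta U).\tag{8}$$

**The positive term.** Write $\theta=-\sum_e(A_e-P_e)t_e$, where
$$t_e=t_{ij}\mathbf e_i+t_{ji}\mathbf e_j,\qquad t_{ij}=g_i-\beta g_j-\frac{\gamma}{2d_i}.$$
Let $V=\mathbb E\theta^TK\theta=\sum_eP_e(1-P_e)\,t_e^TKt_e$. We use the inequality $\theta^T\hat K\theta\ge2w^T\theta-w^T\hat Hw$ with $w=K\theta$. By independence,
$$\mathbb E\theta^T\hat K\theta\ge V-\sum_e\mathbb E(A_e-P_e)^3\;t_e^TKB_eKt_e\ge(1-2\delta)V .\tag{9}$$
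The last step uses $B_e\preceq2\delta H$, which follows from (5).

To bound $V$, expand
$$K=D^{-1}+\beta D^{-1}PD^{-1}+\beta^2D^{-1}PKPD^{-1}.$$
On vectors supported on two nodes, the first two terms are together at least $(1-1/a)D^{-1}$. Also $1-P_e\ge1-2\delta$. With $w_e=PD^{-1}t_e$, this gives
$$V\ge(1-3\delta)\Big(\sum_i\sum_j\frac{P_{ij}}{d_i}t_{ij}^2+\beta^2\sum_eP_e\,w_e^TKw_e\Big).\tag{10}$$

When $j$ is drawn with probabilities $P_{ij}/d_i$, the variable $t_{ij}$ has mean $\gamma/(2d_i)$. For $i\in\mathcal C$, its variance is
$$\frac{\gamma\beta^2(x-y)^2}{(1+\gamma)^2a^2}\ge\frac{\gamma}{(60a)^2},$$
by (6). The first sum in (10) is thus at least $\Xi+n\gamma/(60a)^2$.

For the second sum, take $j\in\mathcal F$ and $i$ in a community $S$. Then
$$t_{ij}=\frac\gamma{2d_i}+\frac{\beta(x-y)}{(1+\gamma)a}\ge\frac1{60a},\qquad|t_{ji}|\le\frac2a .$$
For small $\delta$ we obtain
$$\mathbf 1_S^Tw_e=\frac{t_{ij}+\gamma t_{ji}/k}{1+\gamma}\ge\frac1{100a},\qquad\mathbf 1_S^TH\mathbf 1_S=2\gamma ma .$$
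By Cauchy–Schwarz, $w_e^TKw_e\ge(\mathbf 1_S^Tw_e)^2/(\mathbf 1_S^TH\mathbf 1_S)\gtrsim1/(\gamma ma^3)$. These pairs have total weight $\gamma an$, so they contribute $\gtrsim n/(ma^2)\asymp\lambda U$. All other pairs contribute nonnegative terms.

**Conclusion.** By (9) and (10), there is an absolute $\alpha>0$ such that
$$\mathbb E\theta^T\hat K\theta\ge(1-5\delta)\big(\Xi+\alpha(1+\lambda)U\big).$$
Subtract (8) and fix $\delta$ small enough. Then (7) and (5) give
$$\mathbb Ev^T(\hat c-c)\gtrsim(1+\lambda)N/a^2\asymp N\varepsilon^2/a .$$
On $\mathcal G$, the vectors $\hat c$ and $c$ have equal totals on $\mathcal H\cup\mathcal F\cup\mathcal C$, and also on its complement. Hence
$$v^T(\hat c-c)=\Big(\frac1{(1+\gamma)a}-\frac1{ka}\Big)\big(c(\mathcal H)-\hat c(\mathcal H)\big),$$
which proves the first claim. The second follows from $\|\hat c-c\|_2\ge|c(\mathcal H)-\hat c(\mathcal H)|/\sqrt{mN}$. ∎

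## 5 Convergence of PageRank

We now show that no model in $\mathcal P$ is worse than these three examples.

**Theorem 1 (Sharp rates).** *There are absolute constants $C_0,\eta_0>0$ with the following property. Let $\beta\in[1/2,1)$, $\eta\le\eta_0$ and $d=N\kappa\eta\ge C_0\log N$. If $\varepsilon\le1$, then*
$$R_1\asymp\varepsilon,\qquad R_2\asymp\varepsilon+\frac{\varepsilon^2}{\sqrt\eta},$$
*and two independent samples from any $P\in\mathcal P$ satisfy $\mathbb E\|\hat c-\hat c'\|_2\lesssim\varepsilon$. If $\varepsilon>1$, then $R_2\ge R_1\asymp1$. The upper bounds do not require $\eta\le\eta_0$.*

*Proof.* We always have $R_1\le\min(2,R_2)$. If $\gamma>\kappa/d$, then $\varepsilon^2\le2/d$. Propositions 1–3 therefore give all the lower bounds.

For the upper bounds, assume $\varepsilon\le1$. We use Lemma 2 with $\delta=1/4$, together with Remark 1. For a pair $e$, superscripts $+$ and $-$ mean that $A_e$ is set to $1$ and to $0$. Every function $F$ of the graph satisfies
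$$P_e\,\mathbb EF^+=\mathbb E[A_eF],\qquad\mathbb E[(A_e-P_e)F]=P_e(1-P_e)\,\mathbb E[F^+-F^-].\tag{11}$$
It also satisfies the Efron–Stein inequality $\operatorname{Var}F\le\sum_eP_e\,\mathbb E(F^+-F^-)^2$. On $\mathcal G$,
$$\hat g^+-\hat g^-=-\hat K^-B_e\hat g^+=-\hat K^+B_e\hat g^- .\tag{12}$$
By (11) and (2), we have the energy bound
$$\sum_eP_e\,\mathbb Eq_e(\hat g^+)=\mathbb E\hat g^T\hat H\hat g=\gamma\,\mathbb E\sum_i\hat g_i\le2\gamma N/d .\tag{13}$$
Put $\bar g=\mathbb E\hat g$. We split $\hat c-c$ into $\hat c-D\bar g$ and $D(\bar g-g)$.

**Step 1: fluctuations.** By Lemma 1(1), (2) and (3), each column of $D\hat K^-$ has entries at most $4\Lambda$ and sum at most $2/\gamma$. Its squared Euclidean norm is therefore at most $8\Lambda/\gamma$, however large the degrees are. By (12) and (1),
$$|D(\hat g^+-\hat g^-)|_2^2\le32\Lambda\gamma^{-1}q_e(\hat g^+).$$
Efron–Stein and (13) give $\mathbb E\|D(\hat g-\bar g)\|_2^2\le64\varepsilon^2$.

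Write $\hat c-D\bar g=\hat D(\hat g-\bar g)+(\hat D-D)\bar g$. The first term is controlled by the last bound, since $\hat d_i\le2d_i$. For the second, (2) gives $\bar g_i\le2/d$ and $\sum_id_i\bar g_i\le2N$. Hence
$$\mathbb E|(\hat D-D)\bar g|_2^2\le\sum_id_i\bar g_i^2\le4N/d .$$
We conclude that
$$\mathbb E\|\hat c-D\bar g\|_2^2\lesssim\varepsilon^2 .\tag{14}$$
This also proves the statement about two samples.

**Step 2: bias in $L^2$.** By (11) and (12),
$$H(\bar g-g)=\mathbb E[(H-\hat H)\hat g]=\sum_eP_e(1-P_e)\,\mathbb E[B_e\hat K^-B_e\hat g^+].$$
Put $\ell_e=\hat K^-_{ii}+\hat K^-_{jj}$. For deterministic $\phi$ with $|\phi|_\infty\le1$, Lemma 1(3) gives
$$|\phi^TH(\bar g-g)|\le Z(\phi):=\sum_eP_e\,\mathbb E\Big[\ell_e\sqrt{q_e(\phi)\,q_e(\hat g^+)}\Big].\tag{15}$$
Since $\ell_e\le8\varepsilon^2$, Cauchy–Schwarz and (13) give $Z(\phi)^2\le128\varepsilon^4(\gamma N/d)\,\phi^TH\phi$. Taking $\phi=\bar g-g$ and using $H\succeq\gamma D$, we find
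$$\sum_id_i(\bar g_i-g_i)^2\lesssim\varepsilon^4N/d .$$
All degrees are at most $N\kappa=d/\eta$, so $\|D(\bar g-g)\|_2\lesssim\varepsilon^2/\sqrt\eta$. With (14), this proves the bound on $R_2$.

**Step 3: bias in $L^1$.** Let $\sigma$ be the vector of signs of $\bar g-g$, and put $h=\gamma KD\sigma$. Then $|h|_\infty\le1$ and $Hh=\gamma D\sigma$. By (15),
$$\gamma|D(\bar g-g)|_1\le Z:=Z(h).$$
It remains to prove $Z\lesssim\gamma N\varepsilon$.

Put $s_e=\hat g_i+\hat g_j$. The entries of $\hat K^\pm$ are at most $4$. Thus (12) and (1) show that $s_e^+$ and $s_e^-$ differ by a factor at most $17$. By Cauchy–Schwarz, $Z^2\le17QY$, where
$$Q=\sum_eP_e\,\mathbb E\frac{\ell_e^2\,q_e(\hat g^+)}{s_e^+},\qquad Y=\sum_eP_e(\bar g_i+\bar g_j)\,q_e(h).$$

To bound $Q$, let $\psi_i=\log(N\hat g_i)$, which lies in $[0,\log N]$ by (2). We have
$$q_e(\hat g)/s_e\le\beta(\hat g_i-\hat g_j)(\psi_i-\psi_j)+\gamma s_e .$$
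Sum this over the edges of $A$. Since $\beta\hat L\hat g=\gamma(\mathbf 1-\hat c)$ and $\sum_eA_es_e=N$,
$$\sum_eA_e\,q_e(\hat g)/s_e\le\gamma\psi^T(\mathbf 1-\hat c)+\gamma N\le\gamma N(1+\log N).$$
By (4), $\ell_e\lesssim1/d+\Lambda s_e^+$. Using (11), (13) and $s_e^+\le4/d$, we obtain
$$Q\lesssim\gamma N\Big(\frac{\log N}{d^2}+\varepsilon^4\Big)\lesssim\gamma N\varepsilon^2 .\tag{16}$$

To bound $Y$, let $h^2$ denote the entrywise square of $h$. The equation $Hh=\gamma D\sigma$ gives
$$\sum_jP_{ij}q_{\{i,j\}}(h)=-(Hh^2)_i+\gamma(Ph^2)_i+2\gamma d_ih_i\sigma_i\le-(Hh^2)_i+3\gamma d_i .$$
Multiply by $\bar g_i$ and sum over $i$. We have $g^THh^2=\gamma\sum_ih_i^2\ge0$ and $q_e(h^2)\le4q_e(h)$. Hence (15) yields
$$Y\le Z(h^2)+6\gamma N\le2Z+6\gamma N .$$
Therefore $Z^2\lesssim\gamma N\varepsilon^2(Z+\gamma N)$. Since $\varepsilon\le1$, this forces $Z\lesssim\gamma N\varepsilon$. With (14), we get $R_1\lesssim\varepsilon$. ∎

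**Corollary 1.** *Let $N\to\infty$, with $\kappa,\eta,\beta$ depending on $N$ and satisfying the hypotheses of Theorem 1.*

1) *$R_1\to0$ if and only if $\gamma N^2\kappa\eta^2\to\infty$.*

2) *$R_2\to0$ if and only if $N\kappa\eta^{3/2}\to\infty$ and $\gamma N^2\kappa\eta^{5/2}\to\infty$.*

For fixed $\beta$ and $\eta$, the optimal edge-sampling rate is $(N\kappa)^{-1/2}$. For fixed $\beta$, uniform $L^2$ convergence holds exactly when $\eta\gg(N\kappa)^{-2/3}$, which for $\kappa=1$ means $d\gg N^{1/3}$. In particular, take $\kappa=1$, $\beta$ fixed and $C_0\log N\le d\ll N^{1/3}$ in the hub model. The expected $L^2$ distance between two samples tends to zero, while their expected distance to the graphon PageRank tends to infinity.

The term $\log N/d^2$ in (16) reflects a real obstruction, as the next result shows.

**Theorem 2 (Asymptotic singularity).** *Let $d\to\infty$ with $d=o(\sqrt{\log N})$. Put $\gamma=N^{-0.4}$ and $\kappa=2N^{-0.5}$, so that $\varepsilon\to0$. There are block models $P$, with entries at most $\kappa$ and degrees at least $d$, for which $\|\hat c-c\|_1\to2$ in probability.*

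*Proof.* **The model.** Choose an integer $k$ with $d^2\ll k\ll\log N$. Take the complete binary tree of depth $k$, which has $N^{o(1)}$ vertices. Assign a block $S_\nu$ of nodes to each tree vertex $\nu$. Blocks other than the root block have $\lceil N^{0.9}\rceil$ nodes. The edge probability inside each block is constant. It is chosen to give internal expected degree $N^{0.4}$ at the leaves and $N^{0.1}$ elsewhere.

Blocks are connected only through additional *relay* nodes. Put $b=\lceil N^{0.75}\rceil$.

- A tree edge to a left child gets $b$ relays. Each is joined to every node of each of the two end blocks $S$ with probability $2d/|S|$.
- A tree edge to a right child gets $2b$ relays, with probability $d/|S|$ instead.

The root block takes all remaining nodes.

**Reduction to the tree.** Let $X$ be either $P$ or $A$. In this step, $H,g,c$ refer to $X$. The following hold for $P$, and for $A$ with probability tending to one, by the scalar and matrix Chernoff bounds.

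- Block degrees are within a factor $2$ of the nominal values above.
- Each block Laplacian has spectral gap at least $N^{0.1}/2$.
- Relay edges have total weight $N^{0.75+o(1)}$, of which at most $\log N$ meets any one block node.

We have $g\le1$ everywhere and $g_i\le2N^{-0.1}c_i$ on blocks. Thus $g^THg=\gamma\sum_ig_i=O(N^{0.5})$. Let $g_\nu$ be the average of $g$ on $S_\nu$. The spectral gaps give
$$\sum_\nu\sum_{i\in S_\nu}(g_i-g_\nu)^2=O(N^{0.4}).$$
By Cauchy–Schwarz,
$$\sum_\nu\sum_{i\in S_\nu}\ \sum_{j\text{ relay}}X_{ij}|g_i-g_\nu|\le N^{0.575+o(1)}.\tag{17}$$

At a nonisolated relay, $g$ differs by at most $\gamma$ from the weighted average of $g$ over its neighbors. If a relay has total edge weights $x$ and $y$ to its two blocks, assign it the conductance $xy/(x+y)$, with $0/0=0$. Let $C_{\nu\mu}$ be the sum of these conductances for the tree edge $\nu\mu$.

Sum the equations $c_i=1-(\beta/\gamma)\sum_jX_{ij}(g_i-g_j)$ over a block. Internal edges cancel, and (17) gives
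$$c(S_\nu)=N1_{\nu=\mathrm{root}}-\frac\beta\gamma\sum_{\mu\sim\nu}C_{\nu\mu}(g_\nu-g_\mu)+O(N^{0.98}).\tag{18}$$

For $X=P$, every conductance equals $bd$. To treat $X=A$, let $x,y$ be independent Poisson variables of mean $s/2$. Conditioning on $x+y$ gives
$$\mathbb E\frac{xy}{x+y}=\frac{s-1+\exp(-s)}4 .$$
Poisson approximation and Chebyshev's inequality then show that, with probability tending to one and uniformly over tree edges,
$$C_{\rm left}=b\big(d-\tfrac14+o(1)\big),\qquad C_{\rm right}=b\big(d-\tfrac12+o(1)\big).\tag{19}$$

Summing (18) over the subtree below an edge gives $|g_\nu-g_\mu|=O(N^{-0.15})$ across that edge. At a leaf, $g_\nu\le2N^{-0.3}$, because $c(S_\nu)\le N$. Hence $g_\nu\le N^{-0.15+o(1)}$ for all $\nu$, and every inner block has $c(S_\nu)\le N^{0.95+o(1)}$.

Within the error in (18), we may therefore replace $g_\nu$ by zero at the leaves and $c(S_\nu)$ by zero at inner vertices. After division by $N$, these are Kirchhoff's equations for a unit current from the root to grounded leaves, with errors $O(N^{-0.02})$. A unit of current injected at any vertex exits through the leaves with total mass one. By linearity, the leaf masses $c(S_\nu)/N$ are therefore within $\ell^1$ distance $N^{-0.02+o(1)}$ of the exit distribution of the current from the root.

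**The two exit distributions.** For $P$, the exit distribution is uniform on the leaves.

For $A$, measure resistance in units of $1/(bd)$. By (19), left edges have resistance $1+(\frac14+o(1))/d$ and right edges have resistance $1+(\frac12+o(1))/d$. Compare with the tree in which the $o(1)$ terms vanish. Rayleigh monotonicity shows that the subtrees below two siblings have resistances at most $1.1$, differing by $o(1/d)$. At every inner vertex, a fraction at least $\frac12+\frac1{40d}$ of the current therefore turns left.

The number of left turns is thus $\mathrm{Bin}(k,\frac12)$ for $P$, and it stochastically dominates $\mathrm{Bin}(k,\frac12+\frac1{40d})$ for $A$. Let $T$ be the union of the leaf blocks reached by more than $k/2+k/(80d)$ left turns. Since $k\gg d^2$, Chebyshev's inequality gives $c(T)=o(N)$ and $\hat c(T)=N-o(N)$. As $|c|_1=N$ and $|\hat c|_1\le N$, the theorem follows. ∎

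The models above change with $N$. For a single graphon, whether Assumption 3 of [1] can be dropped depends on the norm. The next result is proved in Appendix A.

**Proposition 4 (Fixed graphons).** *Fix $\beta\in[1/2,1)$.*

1) *The smooth graphon $W(x,y)=\exp(-(xy)^{-2})$, extended by zero on the axes, has $c_W\notin L^2$. Thus $\|\hat c-c_W\|_2=\infty$ for every sample.*

2) *Let $W$ be any graphon with $d_W>0$ almost everywhere. Let the $u_i$ be sorted independent uniform variables, and let $N\kappa\to\infty$. Then $\mathbb E\|\hat c-c_W\|_1\to0$.*

## 6 Discussion and Future Work

For degrees of at least logarithmic size, three effects determine the worst-case edge-sampling error of PageRank: degree noise, bottlenecks and the hub deficit. Only the last depends on the spread of the degrees, and it affects the rate in $L^2$ but not in $L^1$.

Several questions remain. First, Theorems 1 and 2 leave open the degrees between $\sqrt{\log N}$ and $\log N$ when $\beta\to1$. Estimate (16) suggests the bound $R_1\lesssim\varepsilon+\sqrt{\log N}/d$ there. Our proof does not give it, because Lemma 2 no longer controls all nodes at once.

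Second, Theorem 1 conditions on the latent variables. It does not identify the optimal rate for the further error $\|c-c_W\|_p$, which depends on the regularity of $W$.

Finally, the $L^2$ obstruction at $d\asymp N^{1/3}$ is a bias. It would be useful to know whether a corrected PageRank score attains the fluctuation rate $\varepsilon$ throughout $\mathcal P$.

## Appendix A: Omitted proofs

### Proof of Proposition 4

**Part 1.** The inequality $x^{-2}\ge1+2(1-x)$ gives $d_W(y)\le\frac12y^2\exp(-y^{-2})$. On $[1/2,1]$ we also have $x^{-2}\le1+6(1-x)$. For $s=1-x\in(0,1/4]$, it follows that
$$c_W(x)\ge\gamma\beta\int_{\sqrt s}^{2\sqrt s}2y^{-2}\exp(-6s/y^2)\,dy\ge\gamma\beta\exp(-6)\,s^{-1/2}.$$
This function is not square integrable.

**Part 2.** Let $P$ be any matrix of edge probabilities, with row sums $d_i\ge0$. Put $\omega=N^{-1}\sum_i(1+d_i)^{-1}$. We first prove
$$\mathbb E\|\hat c-c\|_1\lesssim\sqrt\omega/\gamma+\omega/\gamma^2 .\tag{20}$$

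From $\hat H\succeq\gamma\hat D$ we get $\sum_i\hat d_i\hat g_i^2\le\sum_i\hat g_i$. By Cauchy–Schwarz, both sums are at most $\sum_i1/\hat d_i$. Moreover,
$$\mathbb E\frac1{\hat d_i}\le2\int_0^1\mathbb E\,t^{\sum_jA_{ij}}\,dt\le2\int_0^1\exp(-d_i(1-t))\,dt\le\frac4{1+d_i}.$$
Both sums therefore have expectation at most $4N\omega$.

The matrix $\hat H^+-\hat H^-$ is supported on the two nodes of $e$ and has entries of modulus at most one. Lemma 1(1) gives
$$|\hat D^-(\hat g^+-\hat g^-)|_1\le2s_e^+/\gamma,\qquad|\hat c^+-\hat c^-|_1\le3s_e^+/\gamma .\tag{21}$$
Since $\sum_eA_es_e^2\le2\sum_i\hat d_i\hat g_i^2$, Efron–Stein and (11) yield $\mathbb E\|\hat c-\mathbb E\hat c\|_2^2\le72\omega/\gamma^2$.

For the bias, put $\Delta_{ij}=\operatorname{Cov}(A_{ij},\hat g_i)$. We have $\hat d_i^+\le2\hat d_i^-$ and $\beta(A\hat g)_i\le\hat d_i\hat g_i$. By (11) and (21),
$$\sum_{i,j}|\Delta_{ij}|\le\frac4\gamma\,\mathbb E\sum_i\Big(\hat g_i+\frac{(A\hat g)_i}{\hat d_i}\Big)\le\frac{48N\omega}\gamma .$$
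There are two expressions for the mean of $\hat c$:
$$\mathbb E\hat c_j=\gamma+\beta(P\bar g)_j+\beta\sum_i\Delta_{ij},\qquad\mathbb E\hat c_i=d_i\bar g_i+\sum_j\Delta_{ij}+\gamma\Pr(i\text{ is isolated}).$$
The isolation probability is at most $1/(1+d_i)$. Eliminating $\bar g$ gives
$$\|(I-\beta PD^{-1})(\mathbb E\hat c-c)\|_1\lesssim\omega/\gamma .$$
The inverse of $I-\beta PD^{-1}$ has $\ell^1$ norm at most $1/\gamma$. This proves (20).

Now let $W_N$ be the step graphon of $P/\kappa$. For continuous $W$, the Glivenko–Cantelli theorem gives $\mathbb E\|W_N-W\|_1\to0$. The map $W\mapsto W_N$ is linear and satisfies $\mathbb E\|W_N\|_1\le\|W\|_1$, so this extends to every graphon. Consequently
$$\omega=\int_0^1\frac{dy}{1+N\kappa\,d_{W_N}(y)}\to0$$
in probability. Applying (20) conditionally on the latent variables gives $\mathbb E\|\hat c-c\|_1\to0$.

Finally, the resolvent identity gives
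$$\|c-c_W\|_1\le\frac2\gamma\int_0^1c_W(y)\min\Big(1,\frac{\|W_N(\cdot,y)-W(\cdot,y)\|_1}{d_W(y)}\Big)dy .$$
Its expectation tends to zero by dominated convergence. ∎
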